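# Error Bounds and Linear Regularity for the Convexity Constraint in All $L^p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^n$ be a bounded open convex set and let $K\subset\mathbb R^n$ be a nonempty closed convex set. We prove that the system $\nabla^2v\succeq0$, $\nabla v\in K$ has a global Lipschitz error bound in $L^p(\Omega)$ for every $1\le p\le\infty$. After scaling by the diameter of $\Omega$, the constant depends only on $n$ (our value is exponential in $n$), and one convex approximant serves for all $p$. The bound comes from an $L^p$ version of the Hyers–Ulam theorem. We also show that the convex functions and the functions with gradient in $K$ form a linearly regular pair in $L^p(\Omega)$. Dually, each $f\in L^q(\Omega)$, $1\le q\le\infty$, that is nonnegative on bounded convex functions is the double divergence of a positive semidefinite matrix field in $L^q(\Omega)$. In particular, two densities on $\Omega$ that are in convex order and are bounded above and away from zero can be joined by a martingale with bounded volatility.

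**Key words.** error bound, linearly regular, convexity constraint, positive linear functional, Lagrange multiplier, Hyers–Ulam stability, convex order

**AMS Subject Classifications.** 90C25, 90C31, 26B25, 46A40, 60E15

## 1 Introduction

This paper concerns error bounds for the conic system
$$\nabla^2v(x)\succeq0,\qquad \nabla v(x)\in K,\qquad x\in\Omega, \tag{1.1}$$
where $\Omega\subset\mathbb R^n$ is a bounded open convex set of diameter $d$ and $K$ is a nonempty closed convex set. Its solutions are the convex functions with gradient in $K$. They arise as optimal transport potentials and in the screening problem of Rochet and Choné [21]. For $n=2$, the first condition in (1.1) is an ice-cream cone constraint at each point of $\Omega$.

Ng and Yang [18] characterized linear regularity in Banach spaces by the strong CHIP and a uniform property (G). For a cone and a subspace, they showed that it amounts to extending positive functionals with a bound on the norm. Such conditions are usually verified through polyhedrality [12], a constraint qualification [20], or a combination of the two [1]. These methods do not cover (1.1). In fact, for $n\ge2$ and $p<\infty$, the Hessians and the positive semidefinite fields are not a linearly regular pair in $L^p$ (Remark 4.2).

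We show in Theorem 4.1 that an error bound nevertheless holds when the distance is measured between the functions themselves. Write $\lambda_-(H)=\max\{0,-\lambda_{\min}(H)\}$. For each $u\in W^{2,1}_{loc}(\Omega)$ with integrable residual, there is a convex $v$ with gradient in $K$ such that
$$\|u-v\|_p\le\tau_n\big\|d^2\lambda_-(\nabla^2u)+d\operatorname{dist}(\nabla u,K)\big\|_p,\qquad\forall p\in[1,\infty]. \tag{1.2}$$
Here $\tau_n$ depends only on $n$. For $p=\infty$ and $K=\mathbb R^n$ it is enough to add a quadratic to $u$. At the other end, $p=1$, the inequality says that a small *average* violation of convexity can be repaired at proportional cost. No bound on the positive part of the Hessian is assumed. In Theorem 4.2 we prove that the two constraints in (1.1) form a linearly regular pair. In Theorem 4.3 we obtain, when $K$ is a cone, Lagrange multipliers that are as integrable as the data, and in particular bounded multipliers for bounded data.

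These results follow from Theorem 3.1, which involves no derivatives. It extends the theorem of Hyers and Ulam [14] on approximately convex functions from uniform errors to integrable errors. The closest integral estimate that we know is due to van Hintum, Spink and Tiba [11]. For bounded functions, they estimate the $L^1$ distance to the convex envelope by the integral of the largest midpoint defect at each point. The convex envelope cannot be used for (1.2), because a narrow downward spike changes it on a large set. For first order constraints, Ferreira Pinto [8] proved an $L^2$ error bound for monotonicity, and the $L^q$ estimates for transport densities in [5] are of the dual type. Multipliers for the convexity constraint were obtained as matrix-valued measures by Lions [16]; see also [4], and [3] for the relation with martingale transport.

Our approximant is a convex regression quantile of $u$, for the loss function of Koenker and Bassett [15], at a level close to one. Perturbing it upwards shows that $u\le v$ on most of each region where $v$ is nearly affine, and this controls $(u-v)_+$. To control $(u-v)_-$, we approximate by optimal piecewise affine functions and lower one piece at a time. This produces a partition into balanced convex cells, in the spirit of Payne and Weinberger [19].

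## 2 Definitions and Preliminary Results

Throughout, $\Omega$, $d$ and $K$ are as above, with $\Omega\ne\emptyset$. We write $|A|$ for Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\alpha_\pm=\max\{\pm\alpha,0\}$. The symmetric matrices and the positive semidefinite ones are denoted by $\mathbb S^n$ and $\mathbb S^n_+$. Let $h_K(\xi)=\sup_{k\in K}k\cdot\xi$ and
$$\mathcal C_K:=\{v:\Omega\to\mathbb R\ \text{convex}:\ v(y)-v(x)\le h_K(y-x),\ \forall x,y\in\Omega\}.$$
A convex $v$ belongs to $\mathcal C_K$ if and only if $\nabla v\in K$ a.e., and then all its subgradients lie in $K$. Let $\mathcal P_N\subset\mathcal C_K$ consist of the maxima of at most $N$ affine functions with slopes in $K$.

For an integrable function $a$ on $\Omega$, let $a^*$ be the decreasing rearrangement of $|a|$. For $s>0$ put
$$[a]_s:=\sup_{|A|\le s}\int_A|a|=\int_0^sa^*=\min_{\lambda\ge0}\Big\{\lambda s+\int_\Omega(|a|-\lambda)_+\Big\}. \tag{2.1}$$
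Each $[\cdot]_s$ is a norm. We write $a\prec b$ if $[a]_s\le[b]_s$ for all $s>0$.

**Definition 2.1.** *Let $M\ge1$. An $M$-average is an operator $Ta(x)=\int a\,dP_x$, where $(P_x)_{x\in\Omega}$ is a Borel family of probability measures on $\Omega$, such that $\int_\Omega Ta\le M\int_\Omega a$ for all Borel $a\ge0$.*

**Lemma 2.1.** *Let $a,a_j,b,f$ be integrable on $\Omega$.*

(i) *If $a\prec b$, then $\|a\|_p\le\|b\|_p$ for $1\le p\le\infty$.*

(ii) *$N_f(a):=\int_0^{|\Omega|}f^*a^*$ is a seminorm on $L^\infty(\Omega)$ which is monotone for $\prec$. It satisfies $\int_\Omega|fa|\le N_f(a)$ and $N_f(1_A)=[f]_{|A|}$.*

(iii) *If $a_j\to a$ a.e., then $[a]_s\le\liminf_j[a_j]_s$.*

(iv) *If $T$ is an $M$-average and $a\ge0$ is Borel, then $Ta\prec Ma$.*

**Proof.** For (2.1), (i) and (ii), see [2, Chap. 2]. Part (iii) is Fatou's lemma. Part (iv) follows from (2.1), since $(Ta-\lambda)_+\le T((a-\lambda)_+)$. $\square$

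**Lemma 2.2.** (i) *A sequence in $\mathcal C_K$ that is bounded in $L^1_{loc}(\Omega)$ is uniformly bounded and uniformly Lipschitz on compact sets. A subsequence converges locally uniformly to an element of $\mathcal C_K$.*

(ii) *Each integrable $v\in\mathcal C_K$ is the pointwise and $L^1$ limit of an increasing sequence in $\bigcup_N\mathcal P_N$.*

**Proof.** For the bounds in (i), see [6, Sec. 6.3]; then apply the Arzelà–Ascoli theorem. For (ii), take the maxima of supporting affine functions at the first $N$ points of a dense sequence. $\square$

Part (i) of the next lemma goes back to Fradelizi [10]. Part (ii) is a variant of an inequality of Milman and Pajor [17], and we use the entropy argument of [13].

**Lemma 2.3.** *Let $\pi=e^{-V}$ be a probability density on $\Omega$, extended by zero, where $V:\Omega\to\mathbb R$ is convex. Let $b$ be its barycenter and let $M=\sup\pi$.*

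(i) *$\int V\pi\le n+\inf V$, and $\pi(b)\ge e^{-n}M$.*

(ii) *If $\pi(x)\ge\pi(b)$ and $x'=(x+b)/2$, then $\int\pi(x'+z)\pi(x'-z)\,dz\ge(4e^2)^{-n}M$.*

**Proof.** Note that $M<\infty$ and $b\in\Omega$. Let $x_0\in\Omega$ and $0<t<1$. Integrate $\pi$ over $x_0+t(\Omega-x_0)$, and use convexity and then Jensen's inequality:
$$1\ge t^ne^{-(1-t)V(x_0)}\int e^{(1-t)V}\pi\ \ge\ t^n\exp\Big((1-t)\Big(\int V\pi-V(x_0)\Big)\Big).$$
Taking logarithms, dividing by $1-t$ and letting $t\to1$, we get $\int V\pi\le n+V(x_0)$. Since $V(b)\le\int V\pi$, (i) follows.

Let $P(y)=2^n\int\pi(y+z)\pi(y-z)\,dz$ be the density of the midpoint of two independent samples from $\pi$. It is log-concave by Prékopa's theorem, and its barycenter is $b$. Use in turn Jensen's inequality, the nonnegativity of relative entropy, the concavity of $\log\pi$, and (i):
$$\log P(b)\ge\int P\log P\ge\int P\log\pi\ge\int\pi\log\pi\ge\log M-n. \tag{2.2}$$
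Next, $\pi(x'\pm z)^2\ge\pi(x)\pi(b\pm2z)$ and $\pi(x)\ge e^{-n}M$. Hence
$$\pi(x'+z)\pi(x'-z)\ge\pi(x)\sqrt{\pi(b+2z)\pi(b-2z)}\ge e^{-n}\pi(b+2z)\pi(b-2z).$$
The integral of the last expression is $(4e)^{-n}P(b)$, so (ii) follows from (2.2). $\square$

Now fix $v\in\mathcal C_K$ and $\beta>0$, and set $v=+\infty$ outside $\Omega$. For $\theta\in\mathbb R^n$, let $\pi_\theta$ be the probability density proportional to
$$\psi_\theta(y):=\exp\big((\theta\cdot y-v(y))/\beta\big), \tag{2.3}$$
and let $b_\theta$ be its barycenter. For $x\in\Omega$ and $z\in\mathbb R^n$, put
$$\delta(x,z):=\frac{v(x+z)+v(x-z)-2v(x)}{\beta},\qquad Z(x):=\int e^{-\delta(x,z)}dz,\qquad q_x(z):=\frac{e^{-\delta(x,z)}}{Z(x)}.$$
We identify densities with the corresponding measures. The function $\delta(x,\cdot)$ is even and convex and vanishes at $0$, so
$$\delta(x,sz)\le|s|\,\delta(x,z),\qquad |s|\le1. \tag{2.4}$$
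The density $q_x$ is a weighted form of a Macbeath region. Part (ii) below corresponds to the overlap property of these regions in [7].

**Lemma 2.4.** (i) *$\int\delta(x,z)q_x(z)\,dz\le n$ for each $x\in\Omega$.*

(ii) *For $|s|\le\frac12$, the operator $Ta(x)=\int a(x+sz)q_x(z)\,dz$ is an $8^n$-average.*

(iii) *If $\pi_\theta(x)\ge\pi_\theta(b_\theta)$ and $x'=(x+b_\theta)/2$, then for each Borel set $E$ and each choice of sign,*
$$q_{x'}\{z:\ x'\pm z/2\in E\}\le60^n\pi_\theta(E).$$

**Proof.** Part (i) is Lemma 2.3 (i) for the density $q_x$ on $(\Omega-x)\cap(x-\Omega)$.

(ii) Suppose that $x\pm z\in\Omega$, and let $y=x+sz$. For any $\xi$, the point $x\pm\xi/2$ is the midpoint of $y\pm\xi$ and $x-sz$. By convexity and (2.4),
$$\delta(x,\xi/2)\le\tfrac12\delta(y,\xi)+\delta(x,sz)\le\delta(y,\xi)+\tfrac12\delta(x,z).$$
Exponentiating and integrating in $\xi$ gives
$$Z(x)\ge2^{-n}e^{-\delta(x,z)/2}Z(y). \tag{2.5}$$
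Let $m$ be the second derivative of the convex function $r\mapsto v(x+rz)/\beta$; it is a nonnegative measure near $[-1,1]$. Then
$$\delta(y,z/2)=\int(\tfrac12-|r-s|)_+\,dm(r)\le\int(1-|r|)_+\,dm(r)=\delta(x,z).$$
By (2.4), $\delta(y,z/4)\le\frac12\delta(x,z)$. Together with (2.5), this yields $q_x(z)\le2^nq_y(z/4)$. Changing variables from $(x,z)$ to $(y,z)$, we obtain for $a\ge0$
$$\int_\Omega Ta\le2^n\int_\Omega a(y)\int q_y(z/4)\,dz\,dy=8^n\int_\Omega a.$$

(iii) The density $q_{x'}(z)$ is proportional to $\pi_\theta(x'+z)\pi_\theta(x'-z)$. Thus Lemma 2.3 (ii) gives $q_{x'}(z)\le(4e^2)^n\pi_\theta(x'\pm z)$. If $z$ has density $q_{x'}$, then $z/2$ has density $2^nq_{x'}(2\,\cdot)$, which is at most $2^nq_{x'}$ by (2.4). Finally, $8e^2<60$. $\square$

The last lemma of this section selects a slope in $K$ for each point. When $K=\mathbb R^n$ it gives $b_{\theta(x)}=x$, and $R_s$ is the identity.

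**Lemma 2.5.** *There is a continuous map $\theta:\Omega\to K$ such that*
$$h_K(x-b_{\theta(x)})=\theta(x)\cdot(x-b_{\theta(x)}),\qquad\forall x\in\Omega. \tag{2.6}$$
*Moreover, if $0\le s\le\frac12$ and $R_s(x):=(1-s)x+sb_{\theta(x)}$, then $a\mapsto a\circ R_s$ is a $2^n$-average.*

**Proof.** The function $L(\theta)=\beta\log\int_\Omega\psi_\theta$ is smooth, $\nabla L(\theta)=b_\theta$, and $\nabla^2L$ is positive definite. If the closed ball $B(x,2r)$ lies in $\Omega$, then integration over $B(x+r\theta/|\theta|,r/2)$ shows that $L(\theta)-\theta\cdot x\ge r|\theta|/2-C$, with $C$ locally uniform in $x$. Hence $L(\theta)-\theta\cdot x$ has a unique minimizer $\theta(x)$ on $K$, and $\theta(\cdot)$ is locally bounded. The minimizer is characterized by the variational inequality
$$(x-b_{\theta(x)})\cdot(k-\theta(x))\le0,\qquad\forall k\in K, \tag{2.7}$$
which is (2.6).

Adding (2.7) at two points, and using the strong convexity of $L$ on bounded sets, we see that $\theta(\cdot)$ is locally Lipschitz. It is the gradient of the convex function $x\mapsto\max_{\theta\in K}(\theta\cdot x-L(\theta))$. Thus $D\theta\in\mathbb S^n_+$ a.e., and the matrix $\nabla^2L\,D\theta$ has nonnegative real eigenvalues. Therefore
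$$\det DR_s=\det\big((1-s)I+s\,\nabla^2L\,D\theta\big)\ge2^{-n}\quad\text{a.e.}$$
Since $R_s(x)-b_{\theta(x)}=(1-s)(x-b_{\theta(x)})$, (2.7) shows that $\theta(R_s(x))=\theta(x)$. So $R_s(x)$ determines $b_{\theta(x)}$, and hence $x$. Thus $R_s:\Omega\to\Omega$ is injective, and the area formula completes the proof. $\square$

## 3 Functions That Are Almost Convex along Segments

In this section we write $x_s=(1-s)x+sy$ and fix the constants
$$\epsilon:=\tfrac14\,60^{-n},\qquad\tau_n:=300\,n\cdot240^{2n}.$$

**Definition 3.1.** *Let $u:\Omega\to\mathbb R$ and $g:\Omega\to[0,\infty)$ be integrable Borel functions. We say that $u$ is $(g,K)$-convex if there are probability measures $\kappa$ and $\kappa_t$ $(0<t<1)$ on $[0,1]$ such that, for all $x,y\in\Omega$ and $0<t<1$,*
$$u(x_t)\le(1-t)u(x)+tu(y)+\int g(x_s)\,d\kappa_t(s), \tag{3.1}$$
$$u(y)-u(x)\le h_K(y-x)+\int g(x_s)\,d\kappa(s). \tag{3.2}$$

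The measures do not depend on $x$ and $y$. Condition (3.2) is automatic when $K=\mathbb R^n$.

### 3.1 Choice of the Approximant

For integrable $u$ and $v$, define
$$J(v):=\int_\Omega\big((1-\epsilon)(u-v)_++\epsilon(u-v)_-\big).$$

**Lemma 3.1.** *Let $u$ be integrable. There are an integrable $v\in\mathcal C_K$ and functions $v_N\in\mathcal P_N$, for $N$ in an infinite set of integers, with the following properties.*

(i) *$v_N\to v$ pointwise, and $(u-v_N)_+\to(u-v)_+$ in $L^1(\Omega)$.*

(ii) *For every $\beta>0$ and $\theta\in K$, the density $\pi_\theta$ associated with $v$ satisfies $\pi_\theta\{u>v\}\le\epsilon$.*

(iii) *For each $N$, up to a null set, $\Omega$ is a finite disjoint union of open convex cells $Q$ such that $v_N$ is affine on $Q$ and $|Q\cap\{u\ge v_N\}|\ge\epsilon|Q|$.*

**Proof.** We first show that $J$ attains its minimum on $\mathcal P_N$. Since $J(v)\ge\epsilon\|u-v\|_1$, Lemma 2.2 gives a minimizing sequence $\max_{j\le N}\ell_j^k$, with $\ell_j^k$ affine, that converges locally uniformly. Passing to a subsequence, we may assume that, for each $j$, the coefficient vector of $\ell_j^k$ either converges or tends to infinity in norm. By Lemma 2.2 (i), the pieces that attain the maximum at a fixed point have bounded coefficients. The limit is therefore the maximum of the limits of the convergent pieces. It lies in $\mathcal P_N$, and it is a minimizer by Fatou's lemma. Call it $v_N$.

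(i) By Lemma 2.2 (ii), $J(v_N)$ decreases to the infimum of $J$ over $\mathcal C_K\cap L^1(\Omega)$. A subsequence converges locally uniformly to some $v\in\mathcal C_K$. By Fatou's lemma $v$ is an integrable minimizer, so $J(v_N)\to J(v)$. The integrands defining $J(v_N)$ are nonnegative and converge pointwise, so they converge in $L^1$. They dominate $(1-\epsilon)(u-v_N)_+$, and (i) follows.

(ii) Let $\ell(y)=\theta\cdot y$. For $t>0$,
$$v+t\psi_\theta=\ell+G(v-\ell),\qquad G(r):=r+te^{-r/\beta}.$$
The function $G$ is convex. Since $v-\ell$ is bounded below, $0\le G'\le1$ on its range when $t$ is small. Then $v+t\psi_\theta$ is convex, and its gradient is a convex combination of $\theta$ and $\nabla v$. Hence it lies in $\mathcal C_K$, and
$$0\le\lim_{t\downarrow0}\frac{J(v+t\psi_\theta)-J(v)}t=\epsilon\int_\Omega\psi_\theta-\int_{\{u>v\}}\psi_\theta.$$

(iii) Write $v_N=\max_j\ell_j$ with distinct affine functions $\ell_j$. The cells are the nonempty sets $Q_j=\{x\in\Omega:\ell_j(x)>\ell_i(x),\ \forall i\ne j\}$. Let $v_N^t\in\mathcal P_N$ be obtained by replacing $\ell_j$ with $\ell_j-t$. The quotient $(v_N-v_N^t)/t$ lies in $[0,1]$ and tends to $1_{Q_j}$ as $t\downarrow0$. Therefore
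$$0\le\lim_{t\downarrow0}\frac{J(v_N^t)-J(v_N)}t=|Q_j\cap\{u\ge v_N\}|-\epsilon|Q_j|.\qquad\square$$

### 3.2 Estimates from Above and Below

In the next two lemmas, $u$ is $(g,K)$-convex, $v$ and $v_N$ are given by Lemma 3.1, $w:=u-v$ and $w_N:=u-v_N$.

**Lemma 3.2.** $w_+\prec3\cdot16^ng$.

**Proof.** Fix $\beta>0$ and $x\in\Omega$. With the notation of Lemma 2.5, let $\theta=\theta(x)$, $b=b_\theta$ and $x'=R_{1/2}(x)=(x+b)/2$. Since $v\in\mathcal C_K$, (2.6) gives $v(x)-v(b)\le\theta\cdot(x-b)$, that is,
$$\pi_\theta(x)\ge\pi_\theta(b). \tag{3.3}$$
By log-concavity and Lemma 2.3 (i), $\pi_\theta(x')\ge\pi_\theta(b)\ge e^{-n}\pi_\theta(x)$. Hence
$$v(x)-v(x')\ge\theta\cdot(x-x')-n\beta=h_K(x-x')-n\beta.$$
Applying (3.2) to the segment from $x'$ to $x$, we obtain
$$w(x)\le w(x')+n\beta+T_1g(x),\qquad T_1g(x):=\int g(R_{(1-s)/2}(x))\,d\kappa(s). \tag{3.4}$$

Let $G$ be the set of $z$ with $x'\pm z\in\Omega$ for which both $w(x'+z/2)\le0$ and $w(x'-z/2)\le0$. By (3.3), Lemma 2.4 (iii) and Lemma 3.1 (ii),
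$$q_{x'}(G)\ge1-2\cdot60^n\epsilon=\tfrac12.$$
For $z\in G$, apply (3.1) with $t=\frac12$ to the segment from $x'-z/2$ to $x'+z/2$. Since $u\le v$ at both endpoints,
$$w(x')\le\frac\beta2\,\delta(x',z/2)+\int g\big(x'+(s-\tfrac12)z\big)\,d\kappa_{1/2}(s).$$
The right side is nonnegative whenever $x'\pm z\in\Omega$. Integrating over $G$ with respect to $q_{x'}$, and using (2.4) and Lemma 2.4 (i), we get
$$w(x')\le\frac{n\beta}2+2T_2g(x),\qquad T_2g(x):=\iint g\big(x'+(s-\tfrac12)z\big)\,q_{x'}(z)\,dz\,d\kappa_{1/2}(s). \tag{3.5}$$

By Lemma 2.5, $T_1$ is a $2^n$-average. By Lemmas 2.4 (ii) and 2.5, $T_2$ is a $16^n$-average. Thus (3.4), (3.5) and Lemma 2.1 (iv) give
$$[w_+]_s\le2n\beta|\Omega|+(2^n+2\cdot16^n)[g]_s,\qquad\forall s>0.$$
Since $w$ does not depend on $\beta$, we may let $\beta\to0$. $\square$

**Lemma 3.3.** *For all $s>0$, $\ [w_-]_s\le4n\epsilon^{-2}\big([w_+]_s+2^n[g]_s\big)$.*

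**Proof.** Let $t=\epsilon/(2n)$, let $Q$ be a cell of $v_N$, and let $x\in Q$. The homothety $z\mapsto(1-t)z+tx$ maps $Q$ onto a subset of $Q$ of measure $(1-t)^n|Q|\ge(1-\epsilon/2)|Q|$. By Lemma 3.1 (iii), this subset meets $\{w_N\ge0\}$ in measure at least $\epsilon|Q|/2$. Hence
$$G:=\{z\in Q:\ w_N((1-t)z+tx)\ge0\}$$
has measure at least $\epsilon|Q|/2$. As $v_N$ is affine on $Q$, (3.1) gives
$$0\le(1-t)w_N(z)+tw_N(x)+\int g((1-r)z+rx)\,d\kappa_t(r),\qquad\forall z\in G.$$
Integrating over $G$, we obtain
$$(w_N)_-(x)\le\frac2{\epsilon t}\Big(T_3\big((w_N)_+\big)(x)+T_4g(x)\Big), \tag{3.6}$$
where, for $x\in Q$,
$$T_3a(x):=\frac1{|Q|}\int_Qa,\qquad T_4a(x):=\frac1{|Q|}\int_Q\int a((1-r)z+rx)\,d\kappa_t(r)\,dz.$$
On the null set outside the cells, let both operators act as the identity.

Clearly $T_3$ is a $1$-average. For fixed $r$, one of the coefficients $1-r$ and $r$ is at least $\frac12$. Integrating first in the corresponding variable shows that
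$$\int_Q\int_Qa((1-r)z+rx)\,dz\,dx\le2^n|Q|\int_Qa,\qquad\forall a\ge0.$$
So $T_4$ is a $2^n$-average. By (3.6) and Lemma 2.1 (iv), the asserted inequality holds for $w_N$. It passes to the limit by Lemma 3.1 (i) and Lemma 2.1 (iii). $\square$

We can now state the result on which the rest of the paper rests.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, and let $K$ be nonempty, closed and convex. If $u$ is $(g,K)$-convex, then there exists $v\in\mathcal C_K$ such that $u-v\prec\tau_ng$. In particular,*
$$\|u-v\|_p\le\tau_n\|g\|_p,\qquad\forall p\in[1,\infty].$$

**Proof.** By Lemmas 3.2 and 3.3,
$$[w]_s\le\big(3\cdot16^n+64n\cdot60^{2n}\cdot4\cdot16^n\big)[g]_s\le\tau_n[g]_s.$$
Now apply Lemma 2.1 (i). $\square$

**Corollary 3.1.** *Let $u$ and $g\ge0$ be real-valued integrable Borel functions on $\Omega$ such that*
$$u(x_t)\le(1-t)u(x)+tu(y)+g(x)+g(y)+g(x_t),\qquad\forall x,y\in\Omega,\ 0<t<1.$$
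*Then there is a convex function $v$ with $\|u-v\|_p\le3\tau_n\|g\|_p$ for all $p\in[1,\infty]$.*

**Proof.** The function $u$ is $(3g,\mathbb R^n)$-convex, with $\kappa_t$ uniform on $\{0,t,1\}$. $\square$

**Remark 3.1.** For constant $g$, this is the conclusion of the Hyers–Ulam theorem [14], with a larger constant.

## 4 Error Bounds, Linear Regularity and Positive Extensions

Let $a^\rho$ denote the convolution of $a$ with a standard mollifier of radius $\rho$.

**Lemma 4.1.** *Let $u\in L^1_{loc}(\Omega)$ and $0\le g\in L^1(\Omega)$. Suppose that on each open convex $\Omega'\Subset\Omega$, $u^\rho$ is $(g^\rho,K)$-convex for all small $\rho$. Then $u-v\prec\tau_ng$ for some $v\in\mathcal C_K$.*

**Proof.** Exhaust $\Omega$ by increasing open convex sets $\Omega_j\Subset\Omega$. For each $j$, choose a small $\rho$ with $\int_{\Omega_j}(|u^\rho-u|+|g^\rho-g|)\le1/j$. Theorem 3.1 on $\Omega_j$ gives a convex $v_j$ with gradient in $K$ such that
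$$[(u-v_j)1_{\Omega_j}]_s\le\tau_n[g]_s+\tau_n/j,\qquad\forall s>0.$$
By Lemma 2.2 and a diagonal argument, a subsequence converges locally uniformly to some $v\in\mathcal C_K$. Apply Lemma 2.1 (iii). $\square$

**Theorem 4.1.** *Let $u\in W^{2,1}_{loc}(\Omega)$, and suppose that the residual*
$$r_u:=d^2\lambda_-(\nabla^2u)+d\operatorname{dist}(\nabla u,K)$$
*is integrable on $\Omega$. Then there exists $v\in\mathcal C_K$ such that $u-v\prec\tau_nr_u$. In particular, (1.2) holds.*

**Proof.** Suppose first that $u$ is smooth. For $x,y\in\Omega$ and $\xi=y-x$,
$$u(x_t)-(1-t)u(x)-tu(y)=-\int_0^1\min\{s(1-t),t(1-s)\}\ \xi\cdot\nabla^2u(x_s)\xi\,ds\le\int_0^1r_u(x_s)\,ds,$$
$$u(y)-u(x)=\int_0^1\nabla u(x_s)\cdot\xi\,ds\le h_K(\xi)+\int_0^1r_u(x_s)\,ds.$$
In general, $\lambda_-$ and $\operatorname{dist}(\cdot,K)$ are convex, so Jensen's inequality gives $r_{u^\rho}\le(r_u)^\rho$ on each $\Omega'\Subset\Omega$ for small $\rho$. Hence Lemma 4.1 applies with $g=r_u$, the measures $\kappa$ and $\kappa_t$ being Lebesgue measure. $\square$

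Recall from [18] that a pair $\{A,B\}$ of closed sets with $A\cap B\neq\emptyset$ is *linearly regular with modulus $\tau$* if
$$\operatorname{dist}(x,A\cap B)\le\tau\max\{\operatorname{dist}(x,A),\operatorname{dist}(x,B)\},\qquad\forall x.$$
Let $A\subset L^p(\Omega)$ be the cone of convex functions. Let $B_K\subset L^p(\Omega)$ consist of all $u$ such that, for each $\xi\in\mathbb R^n$, $u(x+\xi)-u(x)\le h_K(\xi)$ for a.e. $x\in\Omega\cap(\Omega-\xi)$. This is the weak form of $\nabla u\in K$. It describes the monotone functions when $K=\mathbb R^n_+$, and the $1$-Lipschitz functions when $K$ is the unit ball. Both sets are closed and convex, and $A\cap B_K=\mathcal C_K\cap L^p(\Omega)$.

**Theorem 4.2.** *For each $1\le p\le\infty$, the pair $\{A,B_K\}$ is linearly regular in $L^p(\Omega)$ with modulus $4\tau_n+1$. Consequently it has the strong CHIP, and each normal $z^*$ to $A\cap B_K$ at a point $z$ is a sum of normals $z_1^*$ to $A$ and $z_2^*$ to $B_K$ at $z$ with*
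$$\|z_1^*\|+\|z_2^*\|\le(4\tau_n+1)\|z^*\|.$$

**Proof.** Let $u\in A$, $\tilde u\in B_K$ and $g=2|u-\tilde u|$. On an open convex $\Omega'\Subset\Omega$ and for small $\rho$, the function $u^\rho$ is convex, $\tilde u^\rho(y)-\tilde u^\rho(x)\le h_K(y-x)$, and $|u^\rho-\tilde u^\rho|\le g^\rho/2$. So $u^\rho$ is $(g^\rho,K)$-convex, with $\kappa$ uniform on $\{0,1\}$. By Lemma 4.1,
$$\operatorname{dist}(u,A\cap B_K)\le2\tau_n\operatorname{dist}(u,B_K),\qquad\forall u\in A.$$
By [18, Theorem 3.1 (b)], such a one-sided bound with constant $\tau$ implies linear regularity with modulus $2\tau+1$. By [18, Theorem 4.2], for closed convex sets in a Banach space, linear regularity with a given modulus is equivalent to the stated decomposition of normals with the same constant. $\square$

We turn to the dual form of Theorem 4.1, which is modelled on the positive extension theorem [18, Theorem 4.3]. For a cone $K$, put $K^+=\{\zeta:\zeta\cdot k\ge0,\ \forall k\in K\}$.

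**Theorem 4.3.** *Let $K$ be a closed convex cone and let $f\in L^1(\Omega)$. Then the following statements are equivalent:*

(i) *$\int_\Omega fv\ge0$ for all bounded $v\in\mathcal C_K$.*

(ii) *There are integrable fields $\sigma:\Omega\to\mathbb S^n_+$ and $\zeta:\Omega\to K^+$ such that*
$$\int_\Omega fu=\int_\Omega\big(\operatorname{tr}(\sigma\nabla^2u)+\zeta\cdot\nabla u\big),\qquad\forall u\in C^2(\mathbb R^n). \tag{4.1}$$

(iii) *There are fields as in* (ii) *which also satisfy*
$$\|\operatorname{tr}\sigma\|_q\le\tau_nd^2\|f\|_q,\qquad\|\zeta\|_q\le\tau_nd\,\|f\|_q,\qquad\forall q\in[1,\infty].$$

**Proof.** Certainly (iii) $\Rightarrow$ (ii).

(ii) $\Rightarrow$ (i): Let $v\in\mathcal C_K$ be bounded and fix $x_0\in\Omega$. Put
$$v_j(x)=v^{\rho_j}(x_0+t_j(x-x_0)), \tag{4.2}$$
where $t_j\uparrow1$ and $\rho_j\downarrow0$ sufficiently fast. Near $\overline\Omega$, these functions are smooth and convex and have gradient in $K$. So $\int fv_j\ge0$ by (4.1), and $v_j\to v$ pointwise and boundedly.

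(i) $\Rightarrow$ (iii): Let $X=C(\overline\Omega;\mathbb S^n\times\mathbb R^n)$, and let $Y$ be the subspace of all pairs $(\nabla^2u,\nabla u)$ with $u\in C^2(\mathbb R^n)$. The constants lie in $\mathcal C_K$, so $\int f=0$. Thus $\ell(\nabla^2u,\nabla u):=\int fu$ is well defined on $Y$. By Lemma 2.1 (ii),
$$S(H,\xi):=\tau_nN_f\big(d^2\lambda_-(H)+d\operatorname{dist}(\xi,K)\big)$$
is a continuous sublinear functional on $X$.

Given $u\in C^2(\mathbb R^n)$, take $v$ from Theorem 4.1. It is bounded, because $u$ and $r_u$ are bounded on $\Omega$. By (i) and Lemma 2.1 (ii),
$$-\int fu\le\int f(v-u)\le\tau_nN_f(r_u)=S(\nabla^2u,\nabla u).$$
By the Hahn–Banach theorem, $\ell$ extends to a continuous linear functional on $X$ with $-\ell\le S$. Represent it by a pair of measures $(\sigma,\zeta)$ on $\overline\Omega$. Since $S$ vanishes on fields with values in $\mathbb S^n_+\times K$, these measures take values in $\mathbb S^n_+$ and $K^+$ respectively.

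Let $U$ be relatively open in $\overline\Omega$. Test $-\ell\le S$ with the continuous fields $(-\chi I,0)$, where $0\le\chi\le1_U$, and $(0,\xi)$, where $|\xi|\le1_U$. This gives
$$(\operatorname{tr}\sigma)(U)\le\tau_nd^2[f]_{|U|},\qquad|\zeta|(U)\le\tau_nd\,[f]_{|U|}.$$
By outer regularity, the same bounds hold for all Borel sets. As $[f]_s\to0$ when $s\to0$, both measures are absolutely continuous. Their densities satisfy $\operatorname{tr}\sigma\prec\tau_nd^2f$ and $|\zeta|\prec\tau_ndf$, and Lemma 2.1 (i) gives (iii). $\square$

**Remark 4.1.** The fields $\sigma$ and $\zeta$ are Lagrange multipliers in the usual sense. Suppose that $f\in L^q(\Omega)$ satisfies (i), and that $\int fv=0$ for some $v\in\mathcal C_K\cap L^p(\Omega)$, where $\frac1p+\frac1q=1$. Let $\nabla^2_av$ be the absolutely continuous part of the Hessian of $v$. Apply (4.1) to the functions (4.2), discard the nonnegative contribution of the singular part of the Hessian, and use Fatou's lemma. It follows that $\operatorname{tr}(\sigma\nabla^2_av)=0$ and $\zeta\cdot\nabla v=0$ a.e.

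By Strassen's theorem [22], two probability measures in convex order are the marginals of a martingale. The case $q=\infty$ of Theorem 4.3 allows us to bound its volatility.

**Corollary 4.1.** *Let $\mu_0,\mu_1$ be bounded probability densities on $\Omega$ with $\mu_0,\mu_1\ge m>0$. Suppose that $\int\varphi\mu_0\le\int\varphi\mu_1$ for all convex $\varphi:\mathbb R^n\to\mathbb R$. Then there is a continuous martingale $(X_t)_{0\le t\le1}$ such that $X_t$ has density $\mu_t:=(1-t)\mu_0+t\mu_1$ and $d\langle X\rangle_t=a(t,X_t)\,dt$, where $a$ is Borel and*
$$\operatorname{tr}a\le2\tau_nd^2\,\|\mu_1-\mu_0\|_\infty/m.$$

**Proof.** By Lemma 2.2 (ii), $f=\mu_1-\mu_0$ satisfies condition (i) of Theorem 4.3 with $K=\mathbb R^n$. Take a Borel version of $\sigma$ from (iii); here $\zeta=0$. Set $a=2\sigma/\mu_t$ on $\Omega$ and $a=0$ elsewhere. By (4.1), $\partial_t\mu_t=\frac12\sum_{i,j}\partial_i\partial_j(a_{ij}\mu_t)$ weakly on $\mathbb R^n$. By the superposition principle [9, Theorem 2.6], a weakly continuous curve of probability measures that solves this equation, with $a$ bounded, Borel and positive semidefinite, is the curve of marginals of a solution of the corresponding martingale problem. This solution is the required process. $\square$

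Finally, we show that the factor $d^2$ has the right order for every $\Omega$, and that the norm on the left of (1.2) cannot be replaced by a stronger Lebesgue norm.

**Theorem 4.4.** *Let $n\ge2$ and $1\le p\le r\le\infty$. Suppose that*
$$\inf_{v\ \mathrm{convex}}\|u-v\|_r\le c\,\|\lambda_-(\nabla^2u)\|_p,\qquad\forall u\in C^2(\mathbb R^n). \tag{4.3}$$
*Then $r=p$ and $c\ge d^2/216$.*

**Proof.** Write $x=(x_1,\hat x)$, with the first axis parallel to a segment in $\Omega$ of length greater than $d/2$. Let $U$ be the set of $\hat x$ for which the chord $\{x_1:(x_1,\hat x)\in\Omega\}$ has length greater than $d/2$. It is open and nonempty. Take a nonzero $\chi\in C_c^\infty(U)$ with $\chi\ge0$, and put
$$u_M(x)=M|\hat x|^2-\tfrac12\chi(\hat x)x_1^2.$$
As $M\to\infty$, $\lambda_-(\nabla^2u_M)$ decreases to $\chi(\hat x)$. By Dini's theorem the convergence is uniform on $\overline\Omega$.

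Let $v$ be convex and let $F=v-u_M$. On a chord of length $l$,
$$F(x_1,\hat x)-2F(x_1+l/3,\hat x)+F(x_1+2l/3,\hat x)\ge\chi(\hat x)\,l^2/9$$
for $x_1$ in the first third of the chord. Integrating over this third shows that the mean of $|F|$ on the chord is at least $\chi(\hat x)l^2/54\ge\chi(\hat x)d^2/216$. Regard $\chi$ as a function on $\Omega$. Then Jensen's inequality on each chord and (4.3) give
$$\frac{d^2}{216}\|\chi\|_r\le c\,\|\chi\|_p.$$
If $r>p$, this fails when the support of $\chi$ is small enough. If $r=p$, it is the asserted bound on $c$. $\square$

**Remark 4.2.** Let $n\ge2$ and $p<\infty$. If the subspace $\{\nabla^2u:u\in W^{2,p}(\Omega)\}$ and the cone $L^p(\Omega;\mathbb S^n_+)$ were a linearly regular pair, the Sobolev–Poincaré inequality would give (4.3) with some $r>p$. So they are not.

**Remark 4.3.** We have not determined the best dependence on the dimension. Our constant $\tau_n$ is exponential in $n$, and we do not claim that this growth is necessary.
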